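# Convex Along Lines Functions and Continuous Selections of Min-Type Subgradients

Claude

*Autonomous unpublished manuscript*

Crespi, Ginchev, Rocca and Rubinov showed that a Lipschitz positively homogeneous (PH) function on $\mathbb R^n$ which is convex-along-lines (CAL) has at every point a subgradient that is a minimum of $n$ linear functions. General Lipschitz PH functions need $n+1$. We determine when this saving survives if each linear piece must depend continuously on the point $x\ne0$. Let $n\ge2$ and $1\le k\le n$. The least number of continuous pieces that suffices for all Lipschitz PH $\mathcal L_k^0$-subdifferentiable functions is $n$ if $k\le\rho(n)$ and $n+1$ otherwise, where $\rho(n)$ is the Radon–Hurwitz number (Theorem 4.4). For the class of all Lipschitz CAL PH functions the saving therefore survives exactly when $n=2,4,8$. In the other dimensions it is lost, even for approximate supports, for some CAL polynomials and for an open dense set of continuous CAL functions (Theorem 6.3). For $n=2^s+1\ge3$ we give an even function for which two pieces suffice at each point, while a selection by odd continuous pieces needs exactly $2n-2$ (Theorem 5.2).

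*Keywords:* Abstract convexity, min-type functions, convex-along-lines functions, continuous selections, vector fields on spheres

*Mathematics Subject Classification:* 49J52, 54C65, 57R25

## 1. Introduction

In the theory developed in Rubinov's monograph [12], linear functions are replaced by the class $\mathcal L_m$ of minima of $m$ linear functions, and affine functions by the class $\mathcal H_m$ of their vertical shifts. The number of pieces that a function needs measures its distance from convexity. Every Lipschitz PH function on $\mathbb R^n$ is $\mathcal L_{n+1}$-subdifferentiable. Crespi, Ginchev, Rocca and Rubinov [3] discovered that one piece can be saved if the function is CAL, that is, convex on every line through the origin. More precisely, by [3, Theorems 5.6 and 6.2] a Lipschitz PH function is CAL if and only if it is $\mathcal L_n^0$-subdifferentiable. The superscript means that all the pieces agree at the point considered.

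These results produce a subgradient at one point at a time. To use subgradients as a substitute for a gradient map, one wants them to vary continuously with the point. We ask how many pieces this takes. We shall see that $n+1$ continuous pieces suffice for every Lipschitz CAL PH function, and that $n$ suffice off a single ray. Whether that ray can be filled in depends on the dimension.

Section 2 contains the definitions and the topological theorems that we use. Section 3 constructs the main example and proves the lower bound. Section 4 proves the matching upper bounds and arrives at the following theorem: *Let $n\ge2$ and $1\le k\le n$. All Lipschitz PH $\mathcal L_k^0$-subdifferentiable functions on $\mathbb R^n$ have a continuous selection with $n$ pieces on $\mathbb R^n\setminus\{0\}$ if and only if $k\le\rho(n)$.* In odd dimensions, for instance, $n+1$ pieces may be needed although two suffice at every point. Section 5 treats odd selections for even functions, where the loss is much larger and is governed by immersions of projective spaces. Section 6 shows that for CAL functions and $n\ne2,4,8$ the obstruction is typical. It is not removed by smoothness, by allowing a small error, or by dropping the numbering of the pieces.

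The closest earlier works are [12], [3] and the sequel [4], which continues the study of $\mathcal L_n$-subdifferentiability. Our Lemma 2.2 is a form of the simplex construction in [3, Theorem 6.1], and we claim no novelty for the existence of subgradients at individual points. We know of no earlier lower bound for continuous selections of min-type subgradients. The idea that a field of convex bodies tangent to a sphere constrains its tangent bundle is classical; see Gromov [8]. The number in Theorem 5.1 also occurs as the topological complexity of projective space, computed by Farber, Tabachnikov and Yuzvinsky [6].

## 2. Preliminaries

Throughout, $n\ge2$ and all functions on $\mathbb R^n$ are finite. We write $S$ for the unit sphere, $e_1,\dots,e_n$ for the standard basis, and $\Pi_x$ for the orthogonal projection onto $x^\perp$, $x\ne0$.

### 2.1. Min-type subgradients and their selections

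A function $\ell(y)=\min_{1\le i\le m}\langle l_i,y\rangle$ is an $\mathcal L_m$-*subgradient* of $f$ at $x$ if $\ell(y)-\ell(x)\le f(y)-f(x)$ for all $y$. The *pieces* $l_i$ may be repeated. It is an $\mathcal L_m^0$-*subgradient* if in addition
$$\langle l_1,x\rangle=\dots=\langle l_m,x\rangle .$$
We call $f$ $\mathcal L_m^0$-*subdifferentiable* if it has such a subgradient at every point. For PH functions the subgradient inequality is equivalent to
$$\ell\le f,\qquad \ell(x)=f(x).\tag{1}$$

**Definition 2.1.** A *continuous $\mathcal L_m$-selection* of $f$ on a set $X\subset\mathbb R^n\setminus\{0\}$ is an $m$-tuple of continuous maps $l_i:X\to\mathbb R^n$ such that $\ell_x=\min_i\langle l_i(x),\cdot\rangle$ is an $\mathcal L_m$-subgradient of $f$ at $x$ for each $x\in X$. Continuous $\mathcal L_m^0$-selections are defined in the same way.

By (1), a selection of a PH function on $S$ extends to $\mathbb R^n\setminus\{0\}$ by $l_i(x)=l_i(x/\|x\|)$. Our main lower bounds concern $\mathcal L_m$-selections and our upper bounds give $\mathcal L_m^0$-selections, so the resulting exact values hold for both notions.

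**Lemma 2.2.** *Let $d\ge1$, $p\in\mathbb R^n$ and $w_1,\dots,w_d\in x^\perp$. Suppose that*
$$f(y)-f(x)\ge\langle p,y-x\rangle-\sum_{i=1}^d|\langle w_i,y\rangle|\quad\text{for all }y.$$
*Then the vectors $l_i=p+2d\,w_i$, $i\le d$, and $l_{d+1}=p-2d\sum_{i\le d}w_i$ define an $\mathcal L_{d+1}^0$-subgradient of $f$ at $x$.*

**Proof.** Put $a_i=\langle w_i,y\rangle$ and $a_{d+1}=-\sum_{i\le d}a_i$. At most $d$ of these numbers are negative, and the negative ones add up to $-\frac12\sum_{i\le d+1}|a_i|$. Hence $2d\min_i a_i\le-\sum_{i\le d}|a_i|$. Since $\langle l_i,x\rangle=\langle p,x\rangle$ for all $i$, the assertion follows. □

**Lemma 2.3.** *Let $\ell=\min_i\langle l_i,\cdot\rangle$ be a subgradient of a PH function $f$ at $x$. If $f\le\langle q,\cdot\rangle$ near $x$, with equality at $x$, then $q\in\operatorname{conv}\{l_1,\dots,l_m\}$.*

**Proof.** By (1), the concave function $\ell-\langle q,\cdot\rangle$ has the local maximum $0$ at $x$. Thus $\ell\le\langle q,\cdot\rangle$ everywhere, and the separation theorem applies. □

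### 2.2. Vector fields and immersions

A *tangent field* on $X\subset S$ is a continuous map $u:X\to\mathbb R^n$ with $u(x)\perp x$. Write $n$ as an odd multiple of $2^{4a+b}$, $0\le b\le3$. The *Radon–Hurwitz number* is $\rho(n)=8a+2^b$.

**Theorem 2.4 (Hurwitz, Radon, Adams [1]).** *The largest number of tangent fields on $S$ that are linearly independent at every point is $\rho(n)-1$.*

For $n\ge2$ we have $\rho(n)=n$ only when $n=2,4,8$, and $\rho(n)<n$ otherwise. The corresponding statement about $n-1$ fields is due to Bott and Milnor [2] and Kervaire [10]. In these three dimensions, multiplication by the imaginary units of the complex numbers, quaternions or octonions gives $n-1$ orthonormal tangent fields. These fields are odd.

Let $\operatorname{imm}(\mathbb{RP}^{n-1})$ be the least $d$ for which the projective space $\mathbb{RP}^{n-1}$ has a smooth immersion in $\mathbb R^d$.

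**Theorem 2.5.** a) (Hirsch [9]) *If $d\ge n$ and there is a continuous map $T\mathbb{RP}^{n-1}\to\mathbb R^d$ that is linear and injective on each tangent space, then $\operatorname{imm}(\mathbb{RP}^{n-1})\le d$.*

b) (Whitney [13]) *If $n\ge3$, then $\operatorname{imm}(\mathbb{RP}^{n-1})\le2n-3$.*

## 3. Continuous $\mathcal L_n$-selections: a necessary condition

Fix $2\le k\le n$ and $0<\varepsilon\le1$, and put $r=k-1$. A *roof* is a function
$$\varphi(y)=a\langle z,y\rangle-\|Qy\|,$$
where $z\in S$ is its *centre*, $1<a\le1+\varepsilon$, and $Q$ is the orthogonal projection onto an $r$-dimensional subspace $N\subset z^\perp$, its *normal space*. The *disc* of the roof is
$$D=\{x\in S\mid\varphi(x)\ge1\}.$$
We have $\langle z,x\rangle\ge1/a$ on $D$, so $D$ shrinks to $z$ as $a\to1$. Central projection onto the hyperplane $z+z^\perp$ identifies $D$ with the convex body
$$\{w\in z^\perp\mid \|Qw\|+\sqrt{1+\|w\|^2}\le a\}.$$
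Thus $D$ is a closed topological $(n-1)$-ball, and its interior in $S$ is given by $\varphi>1$.

**Example 3.1.** There is a countable family $\Phi$ of roofs, invariant under $\varphi(y)\mapsto\varphi(-y)$, with the following properties.

1) The discs are pairwise disjoint.

2) Let $\Sigma$ be the complement in $S$ of the interiors of the discs. For each $x\in\Sigma$ and each $i\le n$, there are roofs in $\Phi$ with centres $z_j\to x$ and normal spaces $N_j\ni\Pi_{z_j}e_i$.

For such a family, the function
$$f_{n,k}(y)=\max\Big\{\|y\|,\ \sup_{\varphi\in\Phi}\varphi(y)\Big\}$$
is even, PH, CAL, Lipschitz with constant $3$, and $\mathcal L_k^0$-subdifferentiable. It satisfies $\|y\|\le f_{n,k}(y)\le(1+\varepsilon)\|y\|$.

To construct $\Phi$, enumerate the pairs $(U,i)$, where $U$ belongs to a countable base of open sets of $S$ and $i\le n$. Skip the pair $(U,i)$ if $U$ is covered by the finitely many discs already chosen. Otherwise take $z\in U$ outside these discs, and take $N\subset z^\perp$ of dimension $r$ containing $\Pi_ze_i$. Choose $a$ so close to $1$ that the new disc $D$ misses the earlier ones. Add $\varphi(y)$ and $\varphi(-y)$ to the family. Their discs are $D$ and $-D$, so 1) is preserved.

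If an open set is covered by finitely many disjoint closed discs, each of its points is interior to one of them. Hence no pair $(U,i)$ with $U\cap\Sigma\ne\emptyset$ is skipped. This proves 2).

Write $f=f_{n,k}$. Nonnegative PH functions are CAL, so only the subdifferentiability needs proof. By 1), for each $\varphi\in\Phi$,
$$f=\varphi\quad\text{on the open convex cone }C_\varphi=\{y\mid\varphi(y)>\|y\|\}.\tag{2}$$
The zero function is a subgradient at the origin, and $\langle x,\cdot\rangle$ is a subgradient at $x\in\Sigma$. Let $x$ be interior to the disc of $\varphi$. Put
$$M=(\mathbb Rz+N)^\perp,\qquad W=\mathbb Rx\oplus M .$$
Then $W$ has codimension $r$. Define $p\in W$ by $\langle p,tx+v\rangle=tf(x)$ for $t\in\mathbb R$, $v\in M$. For $t\ge0$ this number equals $\varphi(tx+v)$, and for $t<0$ it is negative. So $\langle p,\cdot\rangle\le f$ on $W$, and therefore
$$f(y)\ge\langle p,y\rangle-3\operatorname{dist}(y,W)\quad\text{for all }y.$$
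Apply Lemma 2.2 with $w_1/3,\dots,w_r/3$ an orthonormal basis of $W^\perp$. It gives an $\mathcal L_k^0$-subgradient at $x$.

Given a continuous $\mathcal L_m$-selection on $S$, define the linear maps
$$B_x:x^\perp\to\mathbb R^{m-1},\qquad B_xv=\big(\langle l_i(x)-l_m(x),v\rangle\big)_{1\le i<m}.\tag{3}$$
The next lemma limits the ways in which they can degenerate.

**Lemma 3.2.** *For every continuous $\mathcal L_m$-selection of $f_{n,k}$ on $S$ the following hold.*

a) *$B_x$ is injective for $x\in\Sigma$.*

b) *If $x$ lies in the disc of a roof of $\Phi$ with normal space $N$, then $B_x\Pi_x$ is injective on $N$.*

**Proof.** a) Put $P_x=\operatorname{conv}\{l_1(x),\dots,l_m(x)\}$. Consider a roof $\varphi\in\Phi$ and a vector $w\in N$ with $\|w\|\le1$. Then $\varphi\le\langle az+w,\cdot\rangle$, with equality at $z$. By (2) and Lemma 2.3, $az+w\in P_z$. In particular $az\in P_z$, so $w\in P_z-P_z$.

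Now let $x\in\Sigma$. Property 2) and the continuity of the pieces give $\Pi_xe_i\in P_x-P_x$ for every $i$. If $v\in x^\perp$ and $B_xv=0$, then $v$ is orthogonal to $P_x-P_x$. Hence $\langle e_i,v\rangle=\langle\Pi_xe_i,v\rangle=0$ for all $i$, and $v=0$.

b) Let $\varphi$ be the roof and $D$ its disc. Since $\langle x,z\rangle>0$, the vector $q=Qx$ satisfies $\|q\|<1$, and $\Pi_x$ is injective on $N$. The boundary of $D$ lies in $\Sigma$, so by a) we may assume that $x\in C_\varphi$.

Suppose that $0\ne w\in N$, $v=\Pi_xw$ and $B_xv=0$. Then $t\mapsto\ell_x(x+tv)$ is affine. On the open interval
$$I=\{t\mid x+tv\in C_\varphi\}\ni0$$
it is a minorant of the concave function $\varphi(x+tv)$, with equality at $t=0$. So the two functions coincide on $I$, and $t\mapsto\|q+tQv\|$ is affine on $I$.

We have $Qv=w-\langle w,q\rangle q\ne0$. If $q$ and $Qv$ were linearly independent, $\|q+tQv\|$ would be strictly convex. Hence $q+t_0Qv=0$ for some $t_0$. The function $\|q+tQv\|$ has a corner at $t_0$, so $t_0\notin I$.

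On the other hand, the point $y=x+t_0v$ lies in $\mathbb Rx+N$ and satisfies $Qy=0$. Thus $y=\lambda(x-q)$ for some $\lambda$. From $1=\langle y,x\rangle=\lambda(1-\|q\|^2)$ we get $\lambda>0$. Moreover,
$$\varphi(x-q)=a\langle z,x\rangle\ge\varphi(x)>1\ge\|x-q\|.$$
So $y\in C_\varphi$ and $t_0\in I$, a contradiction. □

**Theorem 3.3.** *Let $2\le k\le n$. If $f_{n,k}$ has a continuous $\mathcal L_n$-selection on $S$, then $k\le\rho(n)$.*

**Proof.** By Theorem 2.4, it suffices to construct $r=k-1$ pointwise independent tangent fields. The maps $B_x$ now act between spaces of dimension $n-1$. If $k=n$, all of them are invertible by Lemma 3.2, and the preimages of a fixed basis are the required fields.

Let $k<n$. The set of points where $B_x$ is not invertible is compact and misses $\Sigma$. It is therefore covered by the interiors of finitely many discs $D_1,\dots,D_s$. Let $V$ be the space of injective linear maps $\mathbb R^r\to\mathbb R^{n-1}$. It is path connected, because $r<n-1$. Fix $J\in V$ and put
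$$F_x=B_x^{-1}J:\mathbb R^r\to x^\perp,\qquad x\in S\setminus\bigcup_{j\le s}\operatorname{int}D_j .$$
We extend this continuous family of injective maps over each disc $D=D_j$.

Let $z$ and $N$ be the centre and the normal space belonging to $D$, and fix a linear isomorphism $E:\mathbb R^r\to N$. By Lemma 3.2 b), $x\mapsto B_x\Pi_xE$ maps the whole of $D$ into $V$. Since $D$ is contractible and $V$ is path connected, there is a homotopy $H:D\times[0,1]\to V$ with
$$H(x,0)=J,\qquad H(x,1)=B_x\Pi_xE .$$
For $x\in D$, the restriction $A_x:z^\perp\to x^\perp$ of $\Pi_x$ is an isomorphism. On $\partial D$, the maps
$$A_x^{-1}B_x^{-1}H(x,t)$$
deform $A_x^{-1}F_x$ into the constant map $E$, within the space of injective linear maps $\mathbb R^r\to z^\perp$. A null-homotopic map on the boundary of a ball extends over the ball. Composing such an extension with $A_x$ extends $F_x$ over $D$.

The discs are disjoint, so we obtain a continuous family of injective maps $F_x:\mathbb R^r\to x^\perp$ on all of $S$. Its columns are the required fields. □

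The functions $f_{n,k}$ satisfy all the hypotheses of [3, Theorem 6.4], including the strict inequality $f(x)+f(-x)>0$ for $x\ne0$. They are Minkowski gauges of symmetric star bodies arbitrarily close to the Euclidean ball.

## 4. Existence of continuous selections

We begin with CAL functions that need not be PH.

**Lemma 4.1.** *Let $f$ be locally Lipschitz and CAL, and let $R>0$. There is a constant $K$ with the following property. If $0<\|x\|\le R$ and $p\in\mathbb Rx$ is a subgradient at $x$ of the convex function $f|_{\mathbb Rx}$, then*
$$f(y)-f(x)\ge\langle p,y-x\rangle-K\|\Pi_xy\|\quad\text{for all }y.\tag{4}$$

**Proof.** Put $g=f$ on the ball of radius $2R$, and
$$g(tu)=f(2Ru)+\frac{t-2R}{R}\big(f(2Ru)-f(Ru)\big),\qquad u\in S,\ t\ge2R .$$
Convexity along rays gives $g\le f$. Outside the ball, $g(y)=\alpha(y/\|y\|)+\|y\|\beta(y/\|y\|)$ with $\alpha,\beta$ Lipschitz on $S$. So $g$ is Lipschitz on $\mathbb R^n$, with some constant $K$.

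Let $h(y)=f(x)+\langle p,y-x\rangle$. On the line $\mathbb Rx$, the function $f-h$ is convex and attains its minimum $0$ at $x$. Hence $(f-h)(2Ru)\ge(f-h)(Ru)\ge0$ for $u=\pm x/\|x\|$. It follows that $g\ge h$ on the whole line. Therefore
$$f(y)\ge g(y)\ge g(y-\Pi_xy)-K\|\Pi_xy\|\ge h(y)-K\|\Pi_xy\| .\qquad\square$$

**Theorem 4.2.** *Let $f$ be locally Lipschitz and CAL, and let $t\mapsto f(tx)$ be differentiable at $t=1$ for each $x\ne0$ (as is the case if $f$ is PH). Then $f$ has*

a) *a continuous $\mathcal L_{n+1}^0$-selection on $\mathbb R^n\setminus\{0\}$;*

b) *a continuous $\mathcal L_n^0$-selection on the complement of any closed ray issuing from the origin;*

c) *a continuous $\mathcal L_n^0$-selection on $\mathbb R^n\setminus\{0\}$, if $n=2,4,8$.*

**Proof.** Let $\zeta(x)$ be the derivative in the statement. By convexity, it is the infimum over $t>0$, and the supremum over $t<0$, of the continuous functions $(f(x+tx)-f(x))/t$. So $\zeta$ is continuous. By Lemma 4.1, inequality (4) holds with $p(x)=\zeta(x)x/\|x\|^2$ and with a constant $K(x)$ that may be chosen as a continuous function of $\|x\|$.

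Suppose that tangent fields $u_1,\dots,u_d$ on $X\subset S$ satisfy
$$\|\Pi_xy\|\le\sum_{i=1}^d|\langle u_i(x),y\rangle|,\qquad x\in X,\ y\in\mathbb R^n.\tag{5}$$
Lemma 2.2 with $w_i(x)=K(x)u_i(x/\|x\|)$ gives a continuous $\mathcal L_{d+1}^0$-selection on $\{tx\mid t>0,\ x\in X\}$. For a), take $u_i(x)=\Pi_xe_i$, $i\le n$. For b), take $n-1$ orthonormal fields on the sphere with one point removed; they exist because this space is contractible. For c), take the fields described after Theorem 2.4. □

We now show that the condition in Theorem 3.3 is the only obstruction for the whole class. The idea is to let those tangent fields that cannot be defined globally shrink to zero at one suitably chosen point.

**Theorem 4.3.** *Let $1\le k\le\rho(n)$. Every Lipschitz PH $\mathcal L_k^0$-subdifferentiable function $f$ on $\mathbb R^n$ has a continuous $\mathcal L_n^0$-selection on $S$.*

**Proof.** Let $K>0$ be a Lipschitz constant of $f$, and put $r=k-1$.

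1⁰. Let $Z$ be the compact space of pairs $(p,Q)$, where $\|p\|\le K$ and $Q$ is an orthogonal projection of rank $r$. Give it the metric $\|p-p'\|+K\|Q-Q'\|$. For $x\in S$, let $G(x)$ consist of the pairs in $Z$ with
$$Qx=0,\qquad\langle p,x\rangle=f(x),\qquad f(y)\ge\langle p,y\rangle-K\|Qy\|\ \text{ for all }y.\tag{6}$$
The graph of $G$ is closed.

To see that $G(x)\ne\emptyset$, take an $\mathcal L_k^0$-subgradient at $x$ with pieces $l_1,\dots,l_k$. Let $Q$ project onto an $r$-dimensional subspace of $x^\perp$ containing all the vectors $l_i-l_k$, and put $p=l_k-Ql_k$. By (1), $\langle p,\cdot\rangle\le f$ on $\ker Q$, with equality at $x$. Evaluation at $p$ gives $\|p\|\le K$, and the Lipschitz property gives the inequality in (6).

2⁰. We use the argument of Fort [7]. For $\xi\in Z$, the function $x\mapsto\operatorname{dist}(\xi,G(x))$ is lower semicontinuous, so its points of continuity form a residual set. By Baire's theorem, there is a common point of continuity $x_*$ for all $\xi$ in a countable dense subset of $Z$. The distance is $1$-Lipschitz in $\xi$, so $x_*$ is a point of continuity for every $\xi$. Fix $\xi_*=(p_*,Q_*)\in G(x_*)$. Then
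$$\operatorname{dist}(\xi_*,G(x))\to0\quad\text{as }x\to x_*.\tag{7}$$

3⁰. By Theorem 2.4 there are orthonormal tangent fields $u_1,\dots,u_r$ on $S$. Conjugating them by an orthogonal map fixing $x_*$, we may assume that their values at $x_*$ span the range of $Q_*$. Vector bundles over $S\setminus\{x_*\}\cong\mathbb R^{n-1}$ are trivial. Hence on this set the fields can be completed to orthonormal tangent fields $u_1,\dots,u_{n-1}$.

Let $Q(x)$ be the orthogonal projection onto the span of $u_1(x),\dots,u_r(x)$. Put
$$p(x)=p_*+\big(f(x)-\langle p_*,x\rangle\big)x,$$
$$\delta(x)=\min_{(p,Q)\in G(x)}\big(\|p-p(x)\|+K\|Q-Q(x)\|\big).$$
The function $\delta$ is bounded, and (7) shows that $\delta(x)\to\delta(x_*)=0$ as $x\to x_*$. It therefore has a continuous majorant $\omega$ with $\omega(x_*)=0$, for instance
$$\omega(x)=\int_1^2\sup\{\delta(x')\mid x'\in S,\ \|x'-x_*\|\le t\|x-x_*\|\}\,dt .$$

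4⁰. For $(p,Q)\in G(x)$ we have $p-p(x)\perp x$ and $(Q-Q(x))x=0$. Applying (6) to a pair that attains $\delta(x)$, we get
$$f(y)\ge\langle p(x),y\rangle-K\|Q(x)y\|-\omega(x)\|\Pi_xy\|\ge\langle p(x),y\rangle-\sum_{i=1}^{n-1}|\langle w_i(x),y\rangle| .$$
Here $w_i=(K+\omega)u_i$ for $i\le r$. For $i>r$ we put $w_i=\omega u_i$ off $x_*$ and $w_i(x_*)=0$. All the $w_i$ are continuous on $S$, and $\langle p(x),x\rangle=f(x)$. Lemma 2.2 completes the proof. □

Combining the two bounds gives the main result.

**Theorem 4.4.** *Let $n\ge2$ and $1\le k\le n$. Let $\sigma(n,k)$ be the least $m$ such that every Lipschitz PH $\mathcal L_k^0$-subdifferentiable function on $\mathbb R^n$ has a continuous $\mathcal L_m$-selection on $\mathbb R^n\setminus\{0\}$. Then*
$$\sigma(n,k)=\begin{cases}n,&k\le\rho(n),\\ n+1,&k>\rho(n).\end{cases}$$
*The same holds for $\mathcal L_m^0$-selections. In particular, $n$ continuous pieces suffice for all Lipschitz CAL PH functions if and only if $n=2,4,8$.*

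**Proof.** If $\ell$ is an $\mathcal L_k^0$-subgradient of a PH function $f$ at $x$, then $f(-x)\ge\ell(-x)=-f(x)$. So all the functions considered are CAL. The upper bounds now follow from Theorems 4.2 a) and 4.3. For $k>\rho(n)$, the lower bound $n+1$ is Theorem 3.3.

For the lower bound $n$, consider the sublinear function $f(y)=\max_i y_i$, which belongs to the class for every $k$. By Lemma 2.3, $e_i$ lies in the convex hull of the pieces at every point whose $i$-th coordinate is strictly the largest. By continuity, the convex hull of the pieces at $(1,\dots,1)$ contains $e_1,\dots,e_n$. Hence $m\ge n$.

The last assertion follows from Theorem 4.2 c) and from Theorem 3.3 with $k=n$. □

## 5. Odd selections for even functions

The gradient of a smooth even function is odd. Accordingly, call a selection on $S$ *odd* if $l_i(-x)=-l_i(x)$ for all $i$ and $x$. For such a selection the maps (3) satisfy $B_{-x}(-v)=B_xv$. The tangent bundle of $\mathbb{RP}^{n-1}$ is obtained from that of $S$ by identifying $(x,v)$ with $(-x,-v)$. Thus $B$ induces a continuous map
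$$\bar B:T\mathbb{RP}^{n-1}\to\mathbb R^{m-1}$$
that is linear on each tangent space.

**Theorem 5.1.** *The least $m$ such that every even Lipschitz CAL PH function on $\mathbb R^n$ has an odd continuous $\mathcal L_m$-selection on $S$ is $n$ for $n=2,4,8$, and $1+\operatorname{imm}(\mathbb{RP}^{n-1})$ for all other $n\ge2$. The same holds for $\mathcal L_m^0$-selections.*

**Proof.** For such a function, the proof of Theorem 4.2 uses on $S$ the odd map $p(x)=f(x)x$ and a constant $K$. Hence $d$ odd tangent fields satisfying (5) give an odd continuous $\mathcal L_{d+1}^0$-selection. For $n=2,4,8$ we may take $d=n-1$.

In general, the coordinates of an immersion of $\mathbb{RP}^{n-1}$ in $\mathbb R^d$ are smooth even functions on $S$. Their gradients on $S$ are odd and span each tangent space. By compactness, they satisfy (5) after multiplication by a constant. This proves the upper bounds.

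Conversely, take an odd continuous $\mathcal L_m$-selection of $f_{n,n}$. By Lemma 3.2, $\bar B$ is injective on every tangent space, so $m\ge n$. If $n\ne2,4,8$, Theorem 3.3 gives $m-1\ge n$. Theorem 2.5 a) then gives $\operatorname{imm}(\mathbb{RP}^{n-1})\le m-1$. □

Davis [5] proved that $\mathbb{RP}^{2(j+\alpha(j)-1)}$ does not immerse in $\mathbb R^{4j-2\alpha(j)}$, where $\alpha(j)$ is the number of ones in the binary expansion of $j$. Together with Theorem 2.5 b), this shows that the number in Theorem 5.1 is $2n-O(\log n)$. In infinitely many dimensions it is attained by a function that needs only two pieces at each point.

**Theorem 5.2.** *Let $n=2^s+1$, $s\ge1$. The even $\mathcal L_2^0$-subdifferentiable function $f_{n,2}$ has an odd continuous $\mathcal L_m$-selection on $S$ if and only if $m\ge2n-2$.*

**Proof.** Sufficiency follows from Theorems 5.1 and 2.5 b).

Let an odd continuous $\mathcal L_m$-selection be given. By Lemma 3.2 a) and compactness, $B_x$ is injective outside finitely many pairs of discs $\pm D$. Their images in $\mathbb{RP}^{n-1}$ are disjoint, and each is a convex body in an affine chart. Let $X$ be the complement of these images.

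We use cohomology with coefficients in $\mathbb Z_2$. By excision, $H^j(\mathbb{RP}^{n-1},X)=0$ for $j\ne n-1$. So restriction to $X$ is injective in degree $n-2$. If $\gamma$ denotes the restriction to $X$ of the generator of $H^1(\mathbb{RP}^{n-1})$, then $\gamma^{n-2}\ne0$.

The map $\bar B$ embeds $TX$ in a trivial bundle of rank $m-1$. Let $\nu$ be a complementary bundle, of rank $m-n$. The total Stiefel–Whitney class of $TX$ is $(1+\gamma)^n$; see [11, §4]. As $n-1$ is a power of two, the Whitney product formula gives
$$w(\nu)=(1+\gamma)^{-n}=(1+\gamma)^{-1}(1+\gamma^{n-1})^{-1}.$$
Thus $w_{n-2}(\nu)=\gamma^{n-2}\ne0$, and $m-n\ge n-2$. □

## 6. Smooth CAL functions and approximate supports

The functions $f_{n,k}$ are nonsmooth, and Definition 2.1 asks for exact subgradients with numbered pieces. We now show that the special role of the dimensions $2,4,8$ depends on none of these features.

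An *$\varepsilon$-support of order $m$* of a function $f$ is a family $h_x\in\mathcal H_m$, $x\in S$, such that $x\mapsto h_x(y)$ is continuous for every $y\in\mathbb R^n$, and
$$h_x(y)\le f(y)\ \text{ for }\|y\|\le2,\qquad h_x(x)\ge f(x)-\varepsilon .$$
Let $\mathcal C$ be the space of continuous CAL functions on $\mathbb R^n$, with the topology of locally uniform convergence. Let $\mathcal A_m$ consist of those $f\in\mathcal C$ that have an $\varepsilon$-support of order $m$ for every $\varepsilon>0$.

A function $f\in\mathcal C$ with a continuous $\mathcal L_m$-selection on $S$ belongs to $\mathcal A_m$: take $h_x=f(x)+\ell_x-\ell_x(x)$. Supports can be shifted by constants. Hence, if $f\notin\mathcal A_m$, the same is true of all functions sufficiently close to $f$ uniformly on the ball $\|y\|\le2$. In particular $\mathcal A_m$ is closed.

For orthonormal vectors $x,v$, put
$$\Delta(x,v)=\{\alpha x+\beta v\mid\alpha\ge0,\ \alpha^2+\beta^2\le4\}.$$

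**Lemma 6.1.** *Let $n\ne2,4,8$ and $g\in\mathcal C$. Suppose that for no orthonormal pair $x,v$ does $g$ have an affine minorant on $\Delta(x,v)$ that equals $g$ at $x$. Then $g\notin\mathcal A_n$.*

**Proof.** There is $\varepsilon>0$ such that every affine minorant of $g$ on any $\Delta(x,v)$ is less than $g(x)-\varepsilon$ at $x$. Otherwise, take a sequence of pairs and minorants for which the error tends to zero. As functions of $(\alpha,\beta)$, these minorants are uniformly bounded above on a fixed half-disc, and bounded below at its interior point $(1,0)$. So their coefficients are bounded, and a convergent subsequence contradicts the hypothesis.

Suppose that $(h_x)$ is an $\varepsilon$-support of order $n$. Write $\ell_x=h_x-h_x(0)=\min_{i\le n}\langle l_i,\cdot\rangle$. If a unit vector $v\perp x$ were orthogonal to all the vectors $l_i-l_n$, then $h_x$ would be affine on $\Delta(x,v)$, which is excluded. Hence
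$$\Pi_x(l_1-l_n),\dots,\Pi_x(l_{n-1}-l_n)\quad\text{is a basis of }x^\perp.\tag{8}$$
In particular, the $l_i$ are the $n$ distinct vertices of the simplex $P_x=\{q\mid\langle q,\cdot\rangle\ge\ell_x\}$.

The vertices are uniformly bounded, because the functions $x\mapsto\ell_x(\pm e_j)$ are continuous. If $x_j\to x$, every limit of the $n$-tuples of vertices of $P_{x_j}$ represents $\ell_x$, and therefore lists the vertices of $P_x$. Thus the vertices form an $n$-sheeted covering of $S$. Since $n\ge3$, the sphere is simply connected and the vertices can be numbered continuously. Now (8) contradicts Theorem 2.4. □

To find functions that satisfy this hypothesis, we use an oscillation that is present in every direction. Put
$$\psi(y)=\sum_{j=1}^n3^{-j}\sin y_j,\qquad s_\lambda(u)=\psi(\lambda u),\quad u\in S .$$

**Lemma 6.2.** *There is $c>0$ such that, for all sufficiently large $\lambda$ and every orthonormal pair $x,v$, some $\theta\in[0,1/\lambda]$ satisfies*
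$$|s_\lambda(x\cos\theta+v\sin\theta)-s_\lambda(x)|\ge c .$$

**Proof.** Fix $y\in\mathbb R^n$ and $v\in S$, and let $j$ be the first index with $v_j\ne0$. In the trigonometric sum $t\mapsto\psi(y+tv)$, the terms of frequency $|v_j|$ cannot cancel, since $3^{-j}>\sum_{i>j}3^{-i}$. This analytic function is therefore nonconstant on $[0,1]$. By periodicity and compactness, there is $c>0$ with
$$\max_{0\le t\le1}|\psi(y+tv)-\psi(y)|\ge2c\quad\text{for all }y\in\mathbb R^n,\ v\in S .$$
For $\theta=t/\lambda$ we have $\lambda(x\cos\theta+v\sin\theta)=\lambda x+tv+O(1/\lambda)$, uniformly in $x,v$ and $t\in[0,1]$. As $\psi$ is Lipschitz, the assertion follows. □

**Theorem 6.3.** *We have $\mathcal A_{n+1}=\mathcal C$ for all $n\ge2$, and $\mathcal A_n=\mathcal C$ for $n=2,4,8$. For all other $n\ge2$, the set $\mathcal C\setminus\mathcal A_n$ is open and dense in $\mathcal C$ and contains a polynomial.*

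**Proof.** 1⁰. Let $\mathcal C^\circ$ be the set of locally Lipschitz CAL functions that are $C^\infty$ off the origin. We show that it is dense in $\mathcal C$.

Let $f\in\mathcal C$; we may assume that $f(0)=0$. Convexity along lines gives $|f(y)|\le\|y\|\max_S|f|$ for $\|y\|\le1$. Let $\kappa$ be a smooth probability density on the $n\times n$ matrices, supported near the identity. Put
$$f_1(y)=\int f(Ay)\,\kappa(A)\,dA .$$
This function is CAL, and it tends to $f$ as the support of $\kappa$ shrinks. For invertible $T$,
$$f_1(Ty)=|\det T|^{-n}\int f(Ay)\,\kappa(AT^{-1})\,dA .$$
The right-hand side is smooth in $T$, so $f_1$ is smooth off the origin. Differentiation at the identity in the direction $E$ gives $|\langle\nabla f_1(y),Ey\rangle|\le C\|E\|\|y\|$ for small $y\ne0$. So $\nabla f_1$ is bounded near the origin, and $f_1\in\mathcal C^\circ$.

The sets $\mathcal A_m$ are closed. Theorem 4.2 therefore gives the first two assertions.

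2⁰. Let $n\ne2,4,8$. Fix a smooth function $\chi$ with support in $(1/2,3/2)$ such that $\chi(1)=0$ and $\chi'(1)=1$. Put $b=\max|\chi''|>0$. For $f\in\mathcal C^\circ$ and $\eta>0$, consider
$$g(y)=f(y)+\eta\Big(b\|y\|^2+\chi(\|y\|)\,s_\lambda(y/\|y\|)\Big).\tag{9}$$
The bracket, taken as $0$ at the origin, is smooth. Its second derivative along each line through the origin is at least $b$. So $g\in\mathcal C$. Moreover $g\to f$ as $\eta\to0$, uniformly in $\lambda$. For density it suffices to show that $g\notin\mathcal A_n$ when $\eta$ is fixed and $\lambda$ is large.

Put $g_0=f+\eta b\|\cdot\|^2$. For $x\in S$ we have $\nabla g(x)=\nabla g_0(x)+\eta s_\lambda(x)x$. Let $v\perp x$ be a unit vector, and let
$$u=x\cos\theta+v\sin\theta,\qquad y=(1+\tau)u,\qquad|\tau|,|\theta|\le1/4 .$$
Then $y\in\Delta(x,v)$. Taylor's formula for $g_0$, $\chi$ and the cosine gives
$$g(y)-g(x)-\langle\nabla g(x),y-x\rangle\le\eta\tau\big(s_\lambda(u)-s_\lambda(x)\big)+C(\tau^2+\theta^2),\tag{10}$$
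where $C>0$ does not depend on $\lambda,x,v$.

Choose $\theta$ by Lemma 6.2. Put $\tau_0=\min\{1/4,\eta c/(2C)\}$, and take $\tau=\pm\tau_0$ with sign opposite to that of $s_\lambda(u)-s_\lambda(x)$. The right-hand side of (10) is then at most $-\eta c\tau_0/2+C/\lambda^2$, which is negative for large $\lambda$.

The point $x$ lies in the relative interior of $\Delta(x,v)$. So an affine minorant on $\Delta(x,v)$ that is exact at $x$ would coincide there with the tangent function of $g$ at $x$. We have just shown that the tangent function is not a minorant. By Lemma 6.1, $g\notin\mathcal A_n$.

3⁰. Take $f=0$ and $\eta=1$ in (9), with $\lambda$ so large that $g\notin\mathcal A_n$. Approximate $g$ in the $C^2$ norm on the ball $\|y\|\le3$ by a polynomial $P$. For a close approximation, the second derivative of $P$ along lines through the origin is positive in this ball. Put
$$P_j(y)=P(y)+(\|y\|^2/9)^j .$$
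The second derivative of the added term along these lines is $\frac{2j(2j-1)}9(\|y\|/3)^{2j-2}$. For large $j$ it dominates that of $P$ on $\|y\|\ge3$, so $P_j$ is CAL. The added term tends to zero uniformly on $\|y\|\le2$. Thus $P_j\notin\mathcal A_n$ if $P$ is close enough to $g$ and $j$ is large. □

For $\mathcal L_n^0$-selections, the same oscillation gives an explicit PH counterexample.

**Example 6.4.** Let $n\ne2,4,8$. For large $\lambda$, the function
$$g(y)=\|y\|\sum_{j=1}^n3^{-j}\sin\frac{\lambda y_j}{\|y\|},\qquad g(0)=0,$$
is Lipschitz, linear-along-lines and real analytic off the origin. It is $\mathcal L_n^0$-subdifferentiable, but has no continuous $\mathcal L_n^0$-selection on $S$.

The subdifferentiability follows from [3, Theorem 6.2], or from Theorem 4.2 b) and (1). Suppose that a continuous $\mathcal L_n^0$-selection exists. By Theorem 2.4, the maps (3) cannot all be invertible, so $B_xv=0$ for some orthonormal pair $x,v$. All the pieces of $\ell_x$ then agree on the plane spanned by $x$ and $v$, and $\ell_x$ is linear on this plane. Since $\ell_x\le g$ and $g$ is odd, $g=\ell_x$ there. As $|g|\le1$ on $S$, this linear function is $1$-Lipschitz. For large $\lambda>1/c$ this contradicts Lemma 6.2.
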